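\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\LARGE\bf A short proof of exact group-sparse recovery for block diagonal
matrices with subexponential entries}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract:} We give an elementary proof of the theorem of Dai, Diao and
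Wang on group-sparse recovery by block diagonal matrices with i.i.d.\
subexponential entries. Adding up the blocks and truncating the measurements
produces explicit dual certificates, which are verified by one scalar tail
estimate and one union bound. No restricted isometry property or empirical
process theory is needed. The proof also reduces the required number of
measurements by a factor equal to the number of blocks.
\end{quote}

\section{Introduction}

Compressed sensing seeks to determine a vector $x\in\CC^n$ with at most $s$
nonzero coordinates from far fewer than $n$ linear measurements $y=Ax$. If the
entries of $A$ are i.i.d., centered and subgaussian, then
$\ell_1$-minimization achieves this with a number of rows of order
$s\log(en/s)$ \cite{CT,MPT}. Foucart and Lai \cite{FL} showed that
subexponential entries do equally well.

When different portions of a signal are measured by different sensors, the
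measurement matrix takes the form
\begin{equation}\label{eq:Phi}
\Phi=\begin{pmatrix}\Phi_1&&\\&\ddots&\\&&\Phi_L\end{pmatrix},
\end{equation}
with independent $m\times d$ random blocks $\Phi_1,\dots,\Phi_L$. We put $n=dL$
and $A=\Phi\Psi$, where $\Psi$ is a fixed $n\times n$ unitary matrix. The
coordinates are partitioned into groups $\cI=\{\cI_1,\dots,\cI_G\}$, the
largest of which has size $g$, and $x$ is \emph{$s$-group sparse} if it vanishes
outside some $s$ groups, $1\le s\le G$. We say that $A$ \emph{recovers} $x$ if
$x$ is the unique solution of
\begin{equation}\label{eq:program}
\min_{z\in\CC^n}\|z\|_{\cI,1}\qquad\text{subject to }Az=Ax,
\end{equation}
where $\|z\|_{\cI,1}$ is the sum of the Euclidean norms of the groups of $z$.
Subgaussian blocks were treated by Eftekhari et al.\ \cite{EYRW} for ordinary
sparsity and by Koep et al.\ \cite{KBM} for group sparsity. Dai, Diao and Wang
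obtained the following result for subexponential blocks.

\begin{theorem}[Theorem 2 in \cite{DDW}]\label{thm:DDW}
Suppose that the entries of the blocks in \eqref{eq:Phi} are i.i.d.\ with mean
$0$, variance $1$ and subexponential norm $\tau$. Let $0<\eta<1$ and
$gs\le dL/2$. If
\begin{equation}\label{eq:DDW}
m\ge C(\tau)\max\Big(gLs\log\frac{dL}{gs},\ \log\eta^{-1}\Big),
\end{equation}
then, with probability at least $1-\eta$, the matrix $\Phi\Psi$ recovers every
$s$-group sparse vector in $\CC^{dL}$.
\end{theorem}

We shall prove a stronger statement, in which the factor $L$ is absent and $gs$
is unrestricted.

\begin{theorem}\label{thm:main}
Let the entries of the blocks be as in Theorem \ref{thm:DDW}, and let
$0<\eta<1$ and $1\le s\le G$. There is an absolute constant $C$ such that, if
\begin{equation}\label{eq:main}
m\ge C\tau^6\Big(gs+s\log\frac{eG}{s}+\log\eta^{-1}\Big),
\end{equation}
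then, with probability at least $1-\eta$, the matrix $\Phi\Psi$ recovers every
$s$-group sparse vector in $\CC^{dL}$.
\end{theorem}

\begin{remark}
The assumption $gs\le dL/2$ is not written in \cite{DDW}, but some convention
that keeps the logarithm away from zero is necessary. For $L=g=1$, $s=d-1$ and
$\eta=1/2$, condition \eqref{eq:DDW} allows $m$ to stay bounded as
$d\to\infty$, whereas recovery forces $m\ge d-1$. The range $gs>dL/2$ is dealt
with in Remark \ref{rem:range}.
\end{remark}

\begin{remark}
The proof in \cite{DDW} follows \cite{FL}. It bounds $\E\|Ax\|_1$ from both
sides, proves a uniform upper bound and then a uniform lower bound for
$\|Ax\|_1$ at a sparsity level of order $Ls$, and applies these to a
decomposition of the error into sparse pieces. The usual alternative for heavy
tails is the small-ball method \cite{KM,DLR}. It rests on symmetrization, the
contraction principle and the bounded differences inequality, and then requires
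a small-ball estimate and a bound for an expected supremum. We use none of
these steps and never estimate a norm of $Ax$. Instead, for each $v$ in a finite
set we write down a vector $\widehat v$ orthogonal to $\ker A$, and compare
$\ip{u}{\widehat v}$ with $\ip{u}{v}$ for $u$ in the same finite set.
\end{remark}

\begin{remark}
The ingredients have the following precedents. Baraniuk et al.\ \cite{BCDH}
noted that a dense matrix can be implemented by adding the outputs of separate
sensors. Approximate dual certificates were used by Gross \cite{Gross} and by
Cand\`es and Plan \cite{CP}, and Definition \ref{def:cert} is akin to the
contrast matrix conditions of Juditsky et al.\ \cite{JKNP}. Inequality
\eqref{eq:key} is a dual, group version of a lemma of Rudelson and Vershynin
\cite{RV}; see also \cite{DLR}. Correlating measurements with a bounded function
of measurements is the idea of the sign product embedding in one-bit sensing
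\cite{PV,JDD}, and Foucart and Lecu\'e \cite{FLe} used signs of residuals in a
thresholding algorithm for subexponential matrices. We truncate instead of
taking signs, since this keeps the bias small for non-Gaussian entries.
\end{remark}

\section{Preliminaries}

The facts in this section are standard (see \cite[Chapters 2 and 4]{V}). Their
proofs are included so that the paper relies on no outside result.

\subsection{Notations}

The letters $C,c$ stand for positive absolute constants, and
$[G]=\{1,\dots,G\}$. We regard $\CC^k$ as a real Euclidean space with
\[
\ip{a}{b}=\re\sum_{j=1}^k a_j\overline{b_j},\qquad \|a\|_2^2=\ip{a}{a}.
\]
The conjugate transpose $B^*$ of a matrix $B$ satisfies
$\ip{a}{B^*b}=\ip{Ba}{b}$. For $a\in\CC^n$ and $S\subset[G]$, the vector $a_S$
agrees with $a$ on $\bigcup_{i\in S}\cI_i$ and is zero elsewhere. Thus
$\|a\|_{\cI,1}=\sum_{i\in[G]}\|a_{\{i\}}\|_2$.

\subsection{Subexponential random variables}

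The subexponential norm of a real or complex random variable $Z$ is
$\|Z\|_{\psi_1}=\inf\{K>0:\E e^{|Z|/K}\le2\}$. Expanding the exponential shows
that $\|Z\|_{\psi_1}\le K$ implies
\begin{equation}\label{eq:moments}
\sum_{p\ge1}\frac{\E|Z|^p}{p!\,K^p}\le1 .
\end{equation}
If moreover $Z$ is real and $|\lambda|K\le1$, then
$|\lambda|^p\le\lambda^2K^2/K^p$ for $p\ge2$, and therefore
\begin{equation}\label{eq:mgf}
\E e^{\lambda Z}\le1+\lambda\E Z+\lambda^2K^2\le\exp(\lambda\E Z+\lambda^2K^2).
\end{equation}

\begin{lemma}\label{lem:sum}
Let $X_1,\dots,X_n$ be independent and centered with $\|X_j\|_{\psi_1}\le\tau$.
For every unit vector $a\in\CC^n$, the sum $\xi=\sum_ja_jX_j$ satisfies
$\|\xi\|_{\psi_1}\le6\tau$.
\end{lemma}

\begin{proof}
Let $\omega\in\{\pm1,\pm\mathrm{i}\}$. Apply \eqref{eq:mgf} to each
$\re(\omega a_jX_j)$ with $a_j\neq0$, taking $K=|a_j|\tau$ and $\lambda=1/\tau$.
By independence, $\E e^{\re(\omega\xi)/\tau}\le e$. Since
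$\frac23|\xi|\le\max_\omega\re(\omega\xi)$, we get
$\E e^{2|\xi|/(3\tau)}\le4e<2^4$, and Jensen's inequality gives
$\E e^{|\xi|/(6\tau)}\le2$.
\end{proof}

\subsection{A net of group-sparse vectors}

\begin{lemma}\label{lem:net}
There is a set $\cN\subset\CC^n$ of at most $9^{gs}(eG/s)^s$ unit vectors such
that
\[
\|w_T\|_2\le2\max_{u\in\cN}\ip{u}{w}
\qquad\text{for all }w\in\CC^n\text{ and }T\subset[G]\text{ with }|T|=s.
\]
\end{lemma}

\begin{proof}
For each $T$, the space $\{a:a=a_T\}$ has real dimension at most $2gs$. Choose in
it a maximal set $\cN_T$ of unit vectors with mutual distances greater than $1$.
The balls of radius $1/2$ around these vectors are disjoint and lie in a ball of
radius $3/2$, so $|\cN_T|\le3^{2gs}$. If $w_T\ne0$, maximality gives
$u\in\cN_T$ within distance $1$ of $w_T/\|w_T\|_2$, which means that
$\ip{u}{w}=\ip{u}{w_T}\ge\|w_T\|_2/2$. Let $\cN$ be the union of the
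$\binom Gs\le(eG/s)^s$ sets $\cN_T$.
\end{proof}

We fix this deterministic set $\cN$ for the rest of the paper.

\section{Dual certificates}

Our criterion for recovery asks that each point of $\cN$ be close, when tested
against $\cN$, to a vector orthogonal to the kernel.

\begin{definition}\label{def:cert}
Let $A$ be a matrix with $n$ columns. An \emph{$A$-certificate} for $v\in\cN$ is
a vector $\widehat v\in\CC^n$, orthogonal to $\ker A$, such that
\[
\ip{u}{v-\widehat v}<\frac1{36}\qquad\text{for all }u\in\cN .
\]
\end{definition}

\begin{theorem}\label{thm:cert}
If every $v\in\cN$ has an $A$-certificate, then $A$ recovers every $s$-group
sparse vector.
\end{theorem}

\begin{proof}
Suppose that $x=x_S$, with $|S|=s$, is not recovered. Then some nonzero
$h\in\ker A$ satisfies
\[
\|x\|_{\cI,1}\ge\|x+h\|_{\cI,1}
\ge\|x\|_{\cI,1}-\|h_S\|_{\cI,1}+\|h_{S^c}\|_{\cI,1}.
\]
Hence $\|h\|_{\cI,1}\le2\|h_S\|_{\cI,1}\le2\sqrt s\,\|h\|_2$. Rescale $h$ so that
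$\|h\|_2=1$.

Given $w\in\CC^n$, let $T$ index $s$ groups on which $w$ has the largest
Euclidean norms. On each remaining group its norm is at most
$\|w_T\|_2/\sqrt s$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:net},
\begin{equation}\label{eq:key}
\ip{h}{w}\le\|w_T\|_2+\|h\|_{\cI,1}\frac{\|w_T\|_2}{\sqrt s}
\le3\|w_T\|_2\le6\max_{u\in\cN}\ip{u}{w}.
\end{equation}
We use this twice. The choice $w=h$ gives $v\in\cN$ with $\ip{h}{v}\ge1/6$. Since
$\widehat v$ is orthogonal to $h$, the choice $w=v-\widehat v$ then gives
\[
\frac16\le\ip{h}{v-\widehat v}\le6\max_{u\in\cN}\ip{u}{v-\widehat v}<\frac16,
\]
a contradiction.
\end{proof}

\section{Certificates for block diagonal matrices}

We now return to $A=\Phi\Psi$. Adding its $L$ block rows gives the $m\times n$
matrix
\[
B=(I_m\ \cdots\ I_m)\,A=X\Psi,\qquad\text{where }X=(\Phi_1\ \cdots\ \Phi_L).
\]
All entries of $X$ are i.i.d., and $\ker A\subset\ker B$. Put $K=6\tau$ and
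$R=360K^2$, and let $f(t)=t\,\mathbf 1_{\{|t|\le R\}}$ act on vectors
coordinatewise. For a unit vector $v$, define
\begin{equation}\label{eq:vhat}
\widehat v=\frac1m\,B^*f(Bv).
\end{equation}
This vector lies in the range of $B^*$, so it is orthogonal to $\ker A$.

\begin{theorem}\label{thm:tail}
Let the entries of the blocks be as in Theorem \ref{thm:DDW}. For any fixed unit
vectors $u,v\in\CC^n$,
\[
\Prob\Big\{\ip{u}{v-\widehat v}\ge\frac1{36}\Big\}\le\exp(-cm/\tau^6).
\]
\end{theorem}

\begin{proof}
Let $\xi_i=(X\Psi u)_i$ and $\zeta_i=(X\Psi v)_i$. The pairs $(\xi_i,\zeta_i)$,
$1\le i\le m$, come from different rows of $X$, so they are independent. The
entries of $X$ are independent with mean $0$ and variance $1$, and $\Psi$ is
unitary. Together with Lemma \ref{lem:sum}, this gives
\[
\E\re(\xi_i\overline{\zeta_i})=\ip{u}{v},\qquad \E|\xi_i|^2=1,\qquad
\|\xi_i\|_{\psi_1},\ \|\zeta_i\|_{\psi_1}\le K .
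\]
By \eqref{eq:vhat},
\[
\ip{u}{\widehat v}=\frac1m\sum_{i=1}^mZ_i,\qquad\text{where }
Z_i=\re(\xi_i\overline{\zeta_i})\,\mathbf 1_{\{|\zeta_i|\le R\}} .
\]
The truncation changes the mean only slightly. Indeed,
$\mathbf 1_{\{|\zeta_i|>R\}}\le|\zeta_i|/R$, so the Cauchy--Schwarz inequality
and \eqref{eq:moments} yield
\begin{equation}\label{eq:bias}
\ip{u}{v}-\E Z_i\le\frac{\E|\xi_i||\zeta_i|^2}{R}
\le\frac{(\E|\zeta_i|^4)^{1/2}}{R}\le\frac{\sqrt{24}\,K^2}{R}<\frac1{72}.
\end{equation}
It also makes $Z_i$ subexponential: $|Z_i|\le R|\xi_i|$, so
$\|Z_i\|_{\psi_1}\le M:=RK=360K^3$. Here $M\ge1$, because
$1=\E|\xi_i|^2\le2K^2$ by \eqref{eq:moments}. We may therefore apply
\eqref{eq:mgf} to $-Z_i$ with $\lambda=1/(144M^2)$. By \eqref{eq:bias} and
Markov's inequality, the probability in the statement is at most
\[
\Prob\Big\{\sum_{i=1}^m(\E Z_i-Z_i)\ge\frac m{72}\Big\}
\le\exp\Big(m\lambda^2M^2-\frac{m\lambda}{72}\Big)
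=\exp\Big(-\frac{m}{(144M)^2}\Big).
\]
As $M=360(6\tau)^3$, this is the asserted bound.
\end{proof}

\section{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:tail} to all pairs $u,v\in\cN$. Outside an event of
probability at most
\[
|\cN|^2e^{-cm/\tau^6}
\le\exp\Big(2gs\log9+2s\log\frac{eG}{s}-\frac{cm}{\tau^6}\Big),
\]
formula \eqref{eq:vhat} gives an $A$-certificate for every $v\in\cN$. Under
\eqref{eq:main} with $C=5/c$, this probability is at most $\eta$. Theorem
\ref{thm:cert} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:DDW}]
Since $G\le dL$ and $1+\log g\le g$,
\begin{equation}\label{eq:compare}
gs+s\log\frac{eG}{s}\le2gs+s\log\frac{dL}{gs}.
\end{equation}
For $gs\le dL/2$ the right-hand side is at most $4gs\log(dL/(gs))$. Thus
\eqref{eq:DDW} with $C(\tau)=5C\tau^6$ implies \eqref{eq:main}, even if the
factor $L$ in front of the logarithm is deleted.
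\end{proof}

\begin{remark}\label{rem:range}
By \eqref{eq:compare}, Theorem \ref{thm:DDW} holds for all $gs\le dL$ if its
logarithm is read as $\log(edL/(gs))$. Suppose instead that the logarithm is
taken literally. For $gs\ge dL$ it imposes no condition, so let $dL/2<gs<dL$.
For groups of equal size, recovery requires $mL\ge gs$, and hence $m>d/2$.

Up to the constant, this is all that \eqref{eq:DDW} lacks: for any partition,
\eqref{eq:DDW} and $m\ge C(\tau)d$ together suffice when $C(\tau)$ is large
enough. Indeed, in this range $gs\log(n/(gs))\ge gs(1-gs/n)\ge1/2$, so
\eqref{eq:DDW} gives $m\ge C(\tau)L/2$, and consequently
$m\ge C\tau^6(d+1+\log(L/\eta))$. Apply Theorem \ref{thm:main} to each block
separately, with a single group of size $d$ and with $\eta/L$ in place of
$\eta$. With probability at least $1-\eta$ all blocks are injective, and then
$\Phi\Psi$ recovers every vector.
\end{remark}

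\end{document}
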